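# A logarithmic leverage barrier for linear prediction in submodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a response $y$ follow a linear model in $d$ regressors. The regressors are an affine image of $d$ independent standardized sources with densities bounded by $D$ and bounded sixth moments. We predict $y$ from $p$ linear combinations of the regressors. With twelve moments, Steinberger and Leeb (2019) showed that the best linear predictor nearly attains the Bayes risk when $p/\log d$ is small, for a large but unspecified set of designs. We study what can hold for a *given* design. Let $P$ be the projection that the submodel induces on the sources, and let $\ell$ be its largest diagonal entry. If $\ell<1$, the relative excess risk of linear prediction, in the worst case over coefficients, errors and sources, is at least a constant times the spectral norm of the matrix $(P_{ij}^2)$. If $\ell\log(2p)\le c_0/D^2$, for an absolute constant $c_0$, this lower bound is attained up to a factor that depends only on the density and moment bounds. The logarithm cannot be removed. We construct designs in which $\ell=p/d\to0$, in which $\ell\log(2p)$ tends to any prescribed number above $1/D^2$, and in which the best linear predictor explains none of the variance of $y$ while the Bayes predictor explains almost all of it.

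## 1. Introduction

A small linear model fitted to high-dimensional data is rarely correct, because the omitted variables usually have a nonlinear regression on the retained ones. Steinberger and Leeb (2019) proved that this often costs little in prediction. Their $d$ regressors are obtained from independent sources, with bounded densities and moments, by an affine map that involves an orthogonal matrix $R$. For most $R$, the best linear predictor based on $p$ variables has relative excess risk $O((p/\log d)^{5/6})$ over the Bayes predictor. Their paper leaves open how far this bound can be improved, and it gives no way to decide whether a given $R$ is a good one. Its set of good matrices also changes with the law of the sources.

We address these questions through the *leverage* $\ell$, the largest fraction of the variance of one source that the submodel explains linearly. The central limit theorem suggests that $\ell\to0$ should make linear prediction nearly optimal. Our main example shows that this is false. It has identically distributed, symmetric, bounded sources with densities at most $D$, and its leverage has the smallest possible value $p/d$. Yet the ratio of the Bayes risk to the linear risk tends to zero at a value of $p$ of order $d/(D^2\log d)$. We also prove a lower bound on the worst-case excess risk of every design with $\ell<1$. A single upper bound shows that both results have the right order. When $D^2\ell\log(2p)$ is below an absolute constant and sixth moments are bounded, the lower bound is attained up to a constant factor.

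Near-linearity of conditional means goes back to Hall and Li (1993) and was developed by Leeb (2013) and Steinberger and Leeb (2018). These results, like the conditional limit theorems of Reeves (2017), concern randomly chosen projections. Remark 2.3 of Steinberger and Leeb (2018) notes that a fixed projection is beyond their method. We know of no earlier bound for a fixed design that is uniform over their class of sources.

Several ideas below are borrowed. The example is a version of the problem of regressing a sample mean on contrasts, studied by Kagan, Linnik and Rao (1965). The upper bound applies a decoder to the Fourier transform of the square root of a density. This device comes from the quantum reduction of Regev (2009); see also Renes (2018). Our decoder is an M-estimator in the sense of Huber (1973), in a noise model treated under a different design condition by d'Orsi, Novikov and Steurer (2021). We prove what we need about it in Lemma A.1, which is only a tool. We also use the antisymmetry argument for exchangeable pairs of Stein (1986).

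Section 2 describes the setting and Section 3 states the results. Section 4 explains the upper bound, and Section 5 analyzes the example. Section 6 treats all submodels of a design at once, and Section 7 contains further remarks. The theorems are proved in the Appendix.

## 2. Overview

We use the model of Steinberger and Leeb (2019),
$$y=\vartheta+\theta^\top z+\epsilon,\qquad z=\mu+\Sigma^{1/2}RZ,\qquad x=M^\top z. \tag{1}$$
Here $\Sigma$ is positive definite, $R$ is orthogonal, and $M$ is a $d\times p$ matrix of rank $p<d$. We call $(M,\Sigma,R)$ the *design*. The error $\epsilon$ is centered, has finite variance and is independent of $Z$. The *sources* $Z_1,\dots,Z_d$ are independent, with mean zero and variance one. The class $\mathcal F_{d,r}(D,E)$ consists of the laws of $Z$ for which each $Z_i$ has a density $f_i\le D$ and absolute moments up to order $r$ bounded by $E$.

Let $\mathcal R_N$ and $\mathcal R_L$ be the mean squared errors of $\mathbb E[y\mid x]$ and of the best linear predictor. The relative excess risk is $\Delta=1-\mathcal R_N/\mathcal R_L$, with $\Delta=0$ if $\mathcal R_L=0$. Put
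$$B=R^\top\Sigma^{1/2}M(M^\top\Sigma M)^{-1/2},\qquad P=BB^\top,\qquad W=B^\top Z .$$
Then $B^\top B=I_p$, and $W$ is an invertible affine function of $x$. Let
$$v=\mathcal R_L^{-1/2}(I_d-P)R^\top\Sigma^{1/2}\theta,$$
with $v=0$ if $\mathcal R_L=0$. The error of the best linear predictor is $\mathcal R_L^{1/2}v^\top Z+\epsilon$. Hence
$$\Delta=\mathbb E\big[(\mathbb E[v^\top Z\mid W])^2\big],\qquad B^\top v=0,\qquad \|v\|\le1. \tag{2}$$
Every unit vector $v$ with $B^\top v=0$ arises from some $\theta$ when $\epsilon=0$.

Write $b_i^\top$ for the rows of $B$, and set
$$\ell_i=P_{ii}=\|b_i\|^2,\qquad \ell=\max_i\ell_i .$$
For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The matrix $P\circ P=(P_{ij}^2)$ is positive semidefinite. Its diagonal entries are $\ell_i^2$ and its row sums are $\ell_i$, which add up to $p$. Therefore
$$\max\{p/d,\ \ell^2\}\le\|P\circ P\|\le\ell. \tag{3}$$
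The following examples show two ways in which a nonlinear predictor can gain.

**Example 2.1** (Skewness). Let $\kappa_i=\mathbb EZ_i^3$. The quadratic form $\sum_i\kappa_iv_i(PZ)_i^2$ is a function of $x$. Its covariance with $v^\top Z$ is
$$q=\sum_{i,j}\kappa_iv_i\,\kappa_jv_j\,P_{ij}^2=\Big\|\sum_i\kappa_iv_ib_ib_i^\top\Big\|_F^2 .$$
This leads to a gain of order $q$, which vanishes with the leverage.

**Example 2.2** (One-way layout). Let $m\ge2$, $k\ge1$, $d=mk$ and $p=m-1$. Divide the sources into $m$ blocks of size $k$, with sums $S_1,\dots,S_m$. Let
$$x=(S_1-S_m,\dots,S_{m-1}-S_m)^\top,\qquad y=\bar S=\frac1m\sum_aS_a .$$
This is of the form (1) with $\Sigma=R=I_d$ and $\epsilon=0$. The matrix $P$ projects onto the vectors that are constant on blocks and have sum zero. Thus
$$\ell_i=1/k-1/d=p/d\quad\text{for all }i.$$
Since $x$ and $y$ are uncorrelated, $\mathcal R_L=\operatorname{Var}(y)=k/m$. If the sources have a fine periodic structure, each block sum retains a trace of it that is exponentially small in $k$. Sufficiently many blocks make this trace visible, and its phase reveals $y$.

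Below the threshold of Theorem 3.1, the first mechanism accounts for $\Delta$ up to a constant factor and a term of order $\ell^2$. Above a constant multiple of that threshold, the second can drive $\Delta$ to one.

## 3. Main results

Fix $D\ge1$ and $E\ge15$. Let $\Gamma(P)$ be the supremum of $\Delta$ over $\theta\in\mathbb R^d$, over the law of $\epsilon$, and over sources in $\mathcal F_{d,6}(D,E)$. By (2), it depends on the design only through $P$.

**Theorem 3.1.** *There are absolute constants $c_0,c_1>0$ and a constant $K=K(D,E)$ such that the following holds for all $p<d$ and every design.*

(i) *If $\ell<1$, then*
$$\Gamma(P)\ge c_1\|P\circ P\|.$$

(ii) *If*
$$\ell\log(2p)\le c_0/D^2, \tag{4}$$
*then $\Gamma(P)\le K\|P\circ P\|$. More precisely, for every $\theta$, every error law and all sources in $\mathcal F_{d,6}(D,E)$,*
$$q/E\le\Delta\le K(q+\ell^2). \tag{5}$$
*The first inequality in (5) also holds without (4).*

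Under (4), symmetric sources thus give $\Delta=O(\ell^2)$. The next result shows that this can fail completely when the constant in (4) is increased.

**Theorem 3.2.** *Consider Example 2.2 with identically distributed sources.*

(i) *If $D\ge1$ and $k\le\sqrt m$, there is a symmetric source density, bounded by $D$ and supported in $[-\sqrt3,\sqrt3]$, for which*
$$\frac{\mathcal R_N}{\mathcal R_L}\le\frac{169}{\sqrt m}\exp\Big(\frac k{2D^2}\Big).$$
*In particular, fix $D$ and $\gamma\in(0,1)$, and let $k=\lfloor\gamma D^2\log m\rfloor$. As $m\to\infty$,*
$$\ell=\frac pd\to0,\qquad \ell\log(2p)\to\frac1{\gamma D^2},\qquad \frac{\mathcal R_N}{\mathcal R_L}\to0 .$$

(ii) *Let $a_p\to\infty$, however slowly. There is one symmetric source density, bounded by $1$ and of bounded support, and a sequence of pairs $(m,k)$ along which*
$$\ell=p/d\to0,\qquad \ell\log(2p)\le a_p,\qquad \mathcal R_N/\mathcal R_L\to0 .$$

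**Remark 3.3** (Sharpness). Condition (4) has the right order in both $p$ and $D$, since $c_0$ cannot be replaced by any number larger than one. The density in Theorem 3.2(i) depends on $m$ and $k$. Part (ii) shows that the logarithm is still needed when the density is fixed.

**Remark 3.4** (Moments). All sources in our lower bounds are Gaussian or bounded by an absolute constant. These bounds therefore also apply to the classes $\mathcal F_{d,12}(D,E)$ and $\mathcal F_{d,20}(D,E)$ of Steinberger and Leeb (2019), once $E$ exceeds an absolute constant.

## 4. Outline of proof

The lower bounds come from explicit predictors, so we describe the upper bound. For Gaussian sources, integration by parts gives
$$\mathbb E[Z_ih(W)]=b_i^\top\mathbb E\nabla h(W).$$
Multiplying by $v_i$ and summing gives zero. An approximate version of this argument requires the law of $W$ to be smooth, whereas the densities $f_i$ are merely bounded.

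We obtain the smoothness from a dual problem. Let $\psi$ be the square root of the joint density of a group $T$ of sources, and let $B_T$ consist of the corresponding rows of $B$. The squared modulus of the Fourier transform of $\psi$ is the density of a vector $\omega$ with independent symmetric components. These may have arbitrarily heavy tails, but each lies in $[-1,1]$ with probability at least $1/(16D)$.

Regard $\omega$ as the noise in a regression with design matrix $B_T$, and let $\hat t$ be a regression equivariant estimator. The Fourier multiplier $e^{-\mathrm ia^\top\hat t(\omega)}$ shifts the law of $B_T^\top Z_T$ by exactly $a$. If $a^\top\hat t$ is small, it barely changes $\psi$. Accuracy of $\hat t$ thus implies smoothness of that law. Condition (4) guarantees that a robust estimator is accurate enough.

We split the sources into three groups. To treat one group, we integrate by parts twice, once in each of the other two. The first-order terms cancel because $B^\top v=0$, and the second-order terms give $q$. Each remainder is either a sum of conditionally independent centered terms or an odd function of the dual noise. Its mean vanishes in both cases, so a variance bound suffices.

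## 5. Explicit analysis of the one-way layout

In Example 2.2, let the sources be identically distributed and symmetric, with characteristic function $\phi$ and $\mathbb EZ_1^4\le3$. For a frequency $\omega>0$ with $\phi(\omega)>0$, consider
$$\hat y=-\frac1{m\,\omega\,\phi(\omega)^k}\sum_{a=1}^m\sin\big(\omega(S_a-\bar S)\big),$$
which is a function of $x$. The variable
$$H=\frac1{m\,\phi(\omega)^k}\sum_ae^{\mathrm i\omega S_a}$$
has mean one, and $\mathbb E|H-1|^2\le m^{-1}\phi(\omega)^{-2k}$. We have $\hat y=-\omega^{-1}\operatorname{Im}(He^{-\mathrm i\omega y})$. Since $|s-\sin s|\le s^2/2$, it follows that
$$|y-\hat y|\le\omega y^2/2+|H-1|/\omega .$$
Take $L^2$ norms, use $\mathbb Ey^4\le3(k/m)^2$, and divide by $\sqrt{k/m}$. This gives
$$\sqrt{\frac{\mathcal R_N}{\mathcal R_L}}\le\omega\sqrt{\frac km}+\frac1{\omega\sqrt k\,\phi(\omega)^k}. \tag{6}$$

We need a bounded density whose characteristic function is large at a prescribed high frequency. Let $n\ge1$. Add a uniform variable on $\{-n,\dots,n\}$ and an independent uniform variable on $[-1/(4D),1/(4D)]$. Divide the sum by its standard deviation $\sigma_n$, and call the resulting density $g_{n,D}$. We have
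$$n(n+1)/3\le\sigma_n^2\le(2n+1)^2/12 .$$
Hence $g_{n,D}\le2D\sigma_n/(2n+1)\le D/\sqrt3$. Its support lies in $[-\sqrt3,\sqrt3]$, because $(n+1/4)^2\le n(n+1)$. Its fourth and sixth moments are therefore at most $3$ and $9$. At $\omega_n=2\pi\sigma_n$ we have
$$3n\le\omega_n\le6n,\qquad \phi(\omega_n)=\frac{\sin(\pi/(2D))}{\pi/(2D)}\ge e^{-1/(2D^2)}. \tag{7}$$
The last inequality follows from $\sin(\pi w)/(\pi w)=\prod_j(1-w^2/j^2)$ and from $\log(1-s)\ge-1.2s$ on $[0,1/4]$.

## 6. Regarding all submodels of one design

Theorem 3.1 has no exceptional set, so several submodels need no union bound. Suppose that $\Sigma=I_d$ and that $R_{ij}^2\le C/d$ for all $i,j$. Normalized Hadamard matrices satisfy this with $C=1$, and the discrete cosine transform does so with $C=2$. Any choice of $p$ regressors then has $\ell\le Cp/d$. By (3) and Theorem 3.1, all $\binom dp$ such submodels satisfy
$$c_1\frac pd\le\Gamma(P)\le KC\frac pd\qquad\text{if}\quad p\log(2p)\le\frac{c_0\,d}{CD^2}.$$

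This range cannot be enlarged in order. Let $d=mk$, with $m$ and $k$ powers of two, and let $R=d^{-1/2}H_m\otimes H_k$ be the normalized Sylvester–Hadamard matrix. It has $m$ rows that are constant on blocks. One of them gives $z_1$, a multiple of $\bar S$, and the others span the block contrasts. Predicting $y=z_1$ from those other $m-1$ regressors is therefore Example 2.2.

Fix $D$, and let $k$ be the largest power of two not exceeding $\frac12D^2\log d$. For large $d$, Theorem 3.2(i) provides sources for which
$$p\le\frac{4d}{D^2\log d},\qquad \frac{\mathcal R_N}{\mathcal R_L}\le169\sqrt k\,d^{-1/4}\to0 .$$
For this matrix, the largest size up to which linear prediction is nearly optimal in every submodel, uniformly over the sources, is thus of order $d/(D^2\log d)$.

## 7. Additional remarks

**Remark 7.1** (An explicit set of good matrices). Let $R$ be Haar distributed and let $s\ge4p/d$. Lemma 2.2 of Dasgupta and Gupta (2003) gives $\mathbb P(\ell_i>s)\le e^{-ds/5}$. Hence the set
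$$\{R:\ \ell\le10(p+\log d)/d\}$$
has Haar measure at least $1-1/d$. If $10(p+\log d)\log(2p)\le c_0d/D^2$, then $\Delta\le10K(p+\log d)/d$ on this set. For large $d$ it can replace the set in Theorem 3.1(i) of Steinberger and Leeb (2019), and it does not depend on the law of the sources.

**Remark 7.2** (Bounded $p$). If $\ell_i=1$, then $Z_i$ is observed, $v_i=0$, and this source can be deleted without changing $\Delta$. The assumption $\ell<1$ is thus harmless. Under it, Theorem 3.1, (3) and the trivial bound $\Gamma\le1$ give
$$c_1\ell^2\le\Gamma(P)\le K'\ell\log(2p),\qquad K'=K'(D,E).$$
For bounded $p$, therefore, $\Gamma(P)\to0$ if and only if $\ell\to0$.

**Remark 7.3** (Conditional risks). Let $\mathcal R_N(x)$ and $\mathcal R_L(x)$ be the risks given $x$. For $s>0$,
$$\mathbb P\big(1-\mathcal R_N(x)/\mathcal R_L(x)>s\big)\le9D(\Delta/s)^{1/3}.$$
To see this, we may assume $0<\Delta\le s$. The variable $X=v^\top Z/\|v\|$ has density at most $\sqrt2D$ [Rudelson and Vershynin (2015), Theorem 1.2]. Also $\mathcal R_L(x)/\mathcal R_L\ge\min\{1,\mathbb E[X^2\mid W]\}$. For $0<\eta\le1$, the conditional Markov inequality gives
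$$\mathbb P(\mathcal R_L(x)<\eta\mathcal R_L)\le2\,\mathbb P(X^2<2\eta)\le8D\sqrt\eta .$$
The nonnegative variable $(\mathcal R_L(x)-\mathcal R_N(x))/\mathcal R_L$ has mean $\Delta$. So the probability in question is at most $\Delta/(s\eta)+8D\sqrt\eta$. Now take $\eta=(\Delta/s)^{2/3}$.

**Remark 7.4** (Scope). Theorem 3.2 concerns particular designs and oscillating densities. It limits every guarantee that is stated in terms of $p$ and $\ell$ and is uniform over the class of sources. It does not assert failure for a typical $R$, or for every design that violates (4). We have not determined the best value of $c_0$.

## Appendix: Proofs for Section 3

From now on, $K$ denotes a constant that depends only on $D$ and $E$ and may change between occurrences. We use two published results.

**(T1)** [Tropp (2012), Theorem 1.1.] Let $X_j$ be independent positive semidefinite $p\times p$ matrices with $\|X_j\|\le\ell$ and $\sum_j\mathbb EX_j\succeq aI_p$. Then $\sum_jX_j\succeq(a/2)I_p$ with probability at least $1-pe^{-a/(8\ell)}$.

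**(T2)** [Boucheron, Lugosi and Massart (2013), Theorems 3.1 and 5.3.] Let $F$ be a function of independent uniform signs, and let $F^j$ be its value after the $j$th sign is reversed. Then
$$\mathbb E|F-\mathbb EF|^2\le\tfrac14\,\mathbb E\sum_j|F^j-F|^2 .$$
If $F$ is real and $\sum_j(F^j-F)^2\le a$ everywhere, then $\mathbb P(|F-\mathbb EF|>s)\le2e^{-s^2/a}$.

### A.1. Auxiliary results

In this subsection, (4) holds with a sufficiently small absolute constant $c_0$, and $T\subseteq\{1,\dots,d\}$ satisfies $\sum_{j\in T}b_jb_j^\top\succeq I_p/6$.

**Lemma A.1.** *Let $\omega=(\omega_j)_{j\in T}$ have independent symmetric components with $\mathbb P(|\omega_j|\le1)\ge1/(16D)$. There are odd Borel maps $\hat t,t:\mathbb R^T\to\mathbb R^p$ with the following properties, where $t$ also denotes $t(\omega)$.*

(a) *$\hat t(w+B_Ta)=\hat t(w)+a$ for all $w\in\mathbb R^T$ and $a\in\mathbb R^p$.*

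(b) *$\mathbb P(\hat t(\omega)\ne t(\omega))\le K\ell^{12}$.*

(c) *$\mathbb E(a^\top t)^4\le K\|a\|^4$ for all $a\in\mathbb R^p$.*

(d) *If $g_1,\dots,g_d:\mathbb R\to\mathbb C$ are odd $C^2$ functions with $|g_i''|\le\beta_i$, then*
$$\mathbb E\Big|\sum_ig_i(b_i^\top t)\Big|^2\le K\,\mathbb E\Big\|\sum_ig_i'(b_i^\top t)\,b_i\Big\|^2+K\ell^2\sum_i\beta_i^2 .$$

*Proof.* Let $\hat t(w)$ minimize $a\mapsto\sum_{j\in T}\log\cosh(w_j-b_j^\top a)$. This function is strictly convex and coercive. Hence $\hat t$ is well defined, continuous and odd, and it satisfies (a).

Put $J=\{j\in T:|\omega_j|\le1\}$, and let $\mathcal A$ be the event that $\sum_{j\in J}b_jb_j^\top\succeq I_p/(192D)$. By (T1),
$$\mathbb P(\mathcal A^c)\le pe^{-1/(768D\ell)} .$$
Set $t=0$ on $\mathcal A^c$.

For $j\notin J$, let $\chi_j=\tanh$. For $j\in J$, let $\chi_j$ equal $\tanh$ on $[-2,2]$ and continue it along its tangents outside this interval. Every $\chi_j$ is odd, and both $\chi_j$ and $\chi_j'$ are $1$-Lipschitz. For $j\in J$ we have $\chi_j'\ge1/15$. On $\mathcal A$, the map
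$$\Phi(a)=\sum_{j\in T}\chi_j(\omega_j-b_j^\top a)\,b_j$$
is therefore minus the gradient of a function whose Hessian is everywhere at least $\lambda I_p$, with $\lambda=1/(2880D)$. Let $t$ be the unique zero of $\Phi$, and let $H$ be that Hessian at $t$. The map $t$ is odd. It is Borel because it is continuous on each set where $J$ is constant.

Condition on the absolute values $|\omega_j|$, and suppose that $\mathcal A$ holds. The signs are independent and uniform. Let $\delta_j$ be the change in $t$ when the $j$th sign is reversed. This reversal changes $\Phi(a)$ by a multiple of $b_j$. The factor is at most $2$ in absolute value, by the Lipschitz bound if $j\in J$ and by $|\tanh|\le1$ otherwise. Thus
$$\Phi(t)-\Phi(t+\delta_j)=\gamma_jb_j,\qquad|\gamma_j|\le2 .$$
Strong convexity gives $\|\delta_j\|\le2\sqrt\ell/\lambda$. Put $N_{ij}=(b_i^\top\delta_j)^2$ for $i\le d$ and $j\in T$. By Taylor's formula,
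$$\gamma_jb_j=H\delta_j+\sum_{i\in T}e_{ij}b_i,\qquad|e_{ij}|\le N_{ij}/2. \tag{8}$$

Let $L^2=\sup_{\|a\|=1}\sum_j(a^\top\delta_j)^2$. The column sums of $N$ equal $\|\delta_j\|^2\le4\ell/\lambda^2$, and its row sums are at most $\ell L^2$. Schur's test gives $\|N\|\le2\ell L/\lambda$.

For a unit vector $a$, put $w_i=b_i^\top H^{-1}a$, so that $\|w\|\le1/\lambda$. By (8),
$$a^\top\delta_j=\gamma_jw_j-\sum_{i\in T}w_ie_{ij}.$$
Taking Euclidean norms over $j$ and then the supremum over $a$, we obtain
$$L\le\frac2\lambda+\frac{\|N\|}{2\lambda}\le\frac2\lambda+\frac{\ell L}{\lambda^2}.$$
For small $c_0$, condition (4) implies $\ell\le\lambda^2/2$. Hence, for every configuration of signs,
$$L\le4/\lambda,\qquad\|N\|\le8\ell/\lambda^2. \tag{9}$$

Since $t$ is odd, its conditional mean is zero. By (T2) and (9), for $a\ne0$,
$$\mathbb P(|a^\top t|>s)\le2\exp\Big(-\frac{\lambda^2s^2}{16\|a\|^2}\Big).$$
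This holds conditionally, also on $\mathcal A^c$, and hence unconditionally. It proves (c).

Suppose that $\mathcal A$ holds and that $|b_j^\top t|\le1$ for all $j\in T$. Then the residuals $\omega_j-b_j^\top t$ with $j\in J$ lie in $[-2,2]$. So $t$ solves the first-order equation of $\hat t$, and $t=\hat t$. Put $\alpha=\lambda^2/16$. For $\ell_j>0$ we have $e^{-\alpha/\ell_j}\le(2\ell_j/\alpha)e^{-\alpha/(2\ell)}$. Since $\sum_j\ell_j=p$, it follows that
$$\mathbb P(\hat t\ne t)\le\mathbb P(\mathcal A^c)+2\sum_{j:\,\ell_j>0}e^{-\alpha/\ell_j}\le Kp\,e^{-c/(D^2\ell)}$$
for an absolute constant $c>0$. If $c_0\le c/2$, then (4) bounds the right side by $Ke^{-c/(2D^2\ell)}\le K\ell^{12}$. This proves (b).

For (d), the variable $F=\sum_ig_i(b_i^\top t)$ is odd in $\omega$ and vanishes on $\mathcal A^c$. On $\mathcal A$,
$$\Big|F^j-F-\delta_j^\top\sum_ig_i'(b_i^\top t)b_i\Big|\le\frac12\sum_i\beta_iN_{ij}.$$
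Consequently,
$$\sum_j|F^j-F|^2\le2L^2\Big\|\sum_ig_i'(b_i^\top t)b_i\Big\|^2+\frac12\|N\|^2\sum_i\beta_i^2 .$$
Apply (9) and (T2) conditionally, and take expectations. □

We use the unitary Fourier transform with kernel $e^{-\mathrm i\omega^\top\zeta}$.

**Lemma A.2.** *Let $\psi(\zeta)=\prod_{j\in T}f_j(\zeta_j)^{1/2}$.*

(a) *The function $|\hat\psi|^2$ is the density of a vector $\omega$ that satisfies the assumptions of Lemma A.1.*

(b) *For $a\in\mathbb R^p$, let $U_a$ be the operator on $L^2(\mathbb R^T)$ with Fourier multiplier $e^{-\mathrm ia^\top\hat t}$. For bounded Borel $h$ and $\varphi_1,\varphi_2\in L^2(\mathbb R^T)$,*
$$\int h(B_T^\top\zeta)\,(U_a\varphi_1)(U_a\varphi_2)\,d\zeta=\int h(a+B_T^\top\zeta)\,\varphi_1\varphi_2\,d\zeta. \tag{10}$$

*Proof.* (a) By Plancherel's theorem, $|\hat\psi|^2$ is a product of probability densities. They are even because each $\sqrt{f_j}$ is real.

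The function $g(s)=(\sin(s/2)/(s/2))^2$ has Fourier transform supported in $[-1,1]$. It satisfies $\|g\|_2^2=4\pi/3$ and $g\ge0.7$ on $[-2,2]$. By Chebyshev's inequality and $\sqrt{f_j}\ge f_j/\sqrt D$, we have $\int g\sqrt{f_j}\ge0.525/\sqrt D$. Plancherel's theorem and the Cauchy–Schwarz inequality now give
$$\mathbb P(|\omega_j|\le1)\ge\frac{(\int g\sqrt{f_j})^2}{\|g\|_2^2}\ge\frac1{16D}.$$

(b) The operator $U_a$ is unitary. It commutes with complex conjugation because $\hat t$ is odd. So it preserves the bilinear form $\int\varphi_1\varphi_2$.

For $s\in\mathbb R^p$, let $M_s$ be multiplication by $e^{\mathrm is^\top B_T^\top\zeta}$. This operator translates Fourier transforms by $B_Ts$. Lemma A.1(a) therefore gives $M_sU_a=e^{\mathrm is^\top a}U_aM_s$. Hence (10) holds for $h(w)=e^{\mathrm is^\top w}$. Each side of (10) is the integral of $h$ against a finite complex measure on $\mathbb R^p$. These measures have the same Fourier transform, so they coincide. □

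### A.2. Proof of the upper bounds in Theorem 3.1

Assume (4). It suffices to prove $\Delta\le K(q+\ell^2)$, because $q\le E\|P\circ P\|$ and $\ell^2\le\|P\circ P\|$. In this subsection, $z$ denotes a real number. We shall show that every real Borel function $h$ with $|h|\le1/\ell$ satisfies
$$\big|\mathbb E[v^\top Z\,h(W)]\big|\le K\sqrt{q+\ell^2}\,\|h(W)\|_2+K\ell^2. \tag{11}$$

*Step 1: A partition.* For a set $S$ of indices, put
$$a_S=\sum_{i\in S}v_ib_i,\qquad A_S=\sum_{i\in S}\kappa_iv_ib_ib_i^\top .$$
Assign the indices independently and uniformly to three groups. By (T1), all three satisfy $\sum_{i\in S}b_ib_i^\top\succeq I_p/6$, except with probability at most $3pe^{-1/(24\ell)}$. This is less than $1/2$ for small $c_0$. The sum of $\|A_S\|_F^2$ over the three groups has mean
$$\frac q3+\frac23\sum_i\kappa_i^2v_i^2\ell_i^2\le q+E\ell^2 .$$
By Markov's inequality, we can fix a partition in which every group $S$ satisfies
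$$\sum_{i\in S}b_ib_i^\top\succeq I_p/6,\qquad\|A_S\|_F^2\le K(q+\ell^2). \tag{12}$$

*Step 2: Passing to the dual noise.* Let $S$ be one group, and let $T_1,T_2$ be the other two. For $r=1,2$, Lemmas A.1 and A.2 applied to $T_r$ give $\psi_r$, $\hat t_r$ and $t_r$. In expectations, we take the two dual noise vectors to be independent of each other and of the sources.

Define $\varphi_r$ by $\hat\varphi_r=\hat\psi_r\mathbf 1\{\hat t_r=t_r\}$. It is real because this set of frequencies is symmetric. Put $\psi=\psi_1\otimes\psi_2$ and $\varphi=\varphi_1\otimes\varphi_2$. By Lemma A.1(b),
$$\|\psi-\varphi\|_2\le K\ell^6,\qquad\|\psi^2-\varphi^2\|_1\le K\ell^6. \tag{13}$$
Let
$$V=\sum_{i\in S}Z_ib_i,\qquad Y(\zeta_1,\zeta_2)=B_{T_1}^\top\zeta_1+B_{T_2}^\top\zeta_2 .$$
Then $\mathbb E[h(W+a)\mid Z_S]=\int h(V+a+Y)\psi^2$ for every $a\in\mathbb R^p$.

Call a Borel function $Q:\mathbb R^p\times\mathbb R^p\to\mathbb C$ a *symbol* if $\mathbb E|Q(t_1,t_2)|^2<\infty$. We write symbols as expressions in $t_1$ and $t_2$. Let $Q[\varphi]$ be the function with Fourier transform
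$$Q(t_1,t_2)\hat\varphi=Q(\hat t_1,\hat t_2)\hat\varphi,$$
and define the linear functional
$$\Lambda_a(Q)=\int h(a+Y)\,\varphi\,Q[\varphi].$$
By Plancherel's theorem, $\|Q[\varphi]\|_2^2\le\mathbb E|Q(t_1,t_2)|^2$. If $Q$ also depends on $Z_S$, the Cauchy–Schwarz inequality and (13) give
$$|\mathbb E\Lambda_V(Q)|\le\big(\|h(W)\|_2+K\ell^5\big)\big(\mathbb E|Q|^2\big)^{1/2}. \tag{14}$$
Regarding $v_S^\top Z_S$ as a constant symbol, we also obtain from (13) that
$$\big|\mathbb E[v_S^\top Z_S\,h(W)]-\mathbb E\Lambda_V(v_S^\top Z_S)\big|\le K\ell^5. \tag{15}$$

*Step 3: Two integrations by parts.* Suppose that $Q$ does not depend on $t_r$. Apply (10) in the variable $\zeta_r$, with shift $c$, to the pair $\varphi_r$ and $U_{-c}\varphi_r$. Integrating over the other variable gives
$$\Lambda_{a+c}\big(Qe^{\mathrm ic^\top t_r}\big)=\Lambda_a\big(Qe^{-\mathrm ic^\top t_r}\big). \tag{16}$$

For $i\in S$, let $Z_i^*$ be an independent copy of $Z_i$, and put $\tau_i=Z_i-Z_i^*$. Let $Q_z$ be a measurable family of symbols that do not depend on $t_r$, with $|Q_z|\le K(1+|z|)$. Consider
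$$\Lambda_V\big((Q_{Z_i}-Q_{Z_i^*})\,e^{\mathrm i\tau_ib_i^\top t_r}\big).$$
By (16) with $c=\tau_ib_i$ and $a=V-c$, this variable changes sign when $Z_i$ and $Z_i^*$ are interchanged. So its mean is zero. Writing $\mathbb E^*$ for the expectation over $Z_i^*$ alone, we conclude that
$$\mathbb E\Lambda_V(Q_{Z_i})=\mathbb E\Lambda_V(\mathbb E^*Q_{Z_i^*})+\mathbb E\Lambda_V\Big(\mathbb E^*\big[(Q_{Z_i}-Q_{Z_i^*})(1-e^{\mathrm i\tau_ib_i^\top t_r})\big]\Big). \tag{17}$$

For real $z,s,u$, define
$$\begin{aligned}
\xi_i(z,s)&=\mathbb E\big[(z-Z_i)(1-e^{\mathrm i(z-Z_i)s})\big],\\
\eta_i(z,s,u)&=\mathbb E\big[(\xi_i(z,s)-\xi_i(Z_i,s))(1-e^{\mathrm i(z-Z_i)u})\big].
\end{aligned}$$
Let $\bar\xi_i(s)$ and $\bar\eta_i(s,u)$ be their means at $z=Z_i$. By exchangeability of $Z_i$ and $Z_i^*$, the terms containing $1-\cos$ vanish, so that
$$\bar\xi_i(s)=-\mathrm i\,\mathbb E[\tau_i\sin(\tau_is)],\qquad
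\bar\eta_i(s,u)=-\mathrm i\,\mathbb E\big[(\xi_i(Z_i,s)-\xi_i(Z_i^*,s))\sin(\tau_iu)\big]. \tag{18}$$

Put $s_i=b_i^\top t_1$ and $u_i=b_i^\top t_2$. Apply (17) with $r=1$ and $Q_z=z$, and then with $r=2$ and $Q_z=\xi_i(z,s_i)$. The result is
$$\mathbb E\Lambda_V(Z_i)=\mathbb E\Lambda_V\big(\bar\xi_i(s_i)+\eta_i(Z_i,s_i,u_i)\big).$$
Multiplying by $v_i$ and summing over $i\in S$ yields
$$\mathbb E\Lambda_V(v_S^\top Z_S)=\mathbb E\Lambda_V(-2\mathrm i\,a_S^\top t_1)+\mathbb E\Lambda_V(\Xi_1+\Xi_2+\Xi_3), \tag{19}$$
where
$$\begin{aligned}
\Xi_1&=\sum_{i\in S}v_i\big(\bar\xi_i(s_i)+2\mathrm is_i\big),\\
\Xi_2&=\sum_{i\in S}v_i\,\bar\eta_i(s_i,u_i),\\
\Xi_3&=\sum_{i\in S}v_i\big(\eta_i(Z_i,s_i,u_i)-\bar\eta_i(s_i,u_i)\big).
\end{aligned}$$

*Step 4: The remainders.* Lemma A.1(c) gives $\mathbb Es_i^4+\mathbb Eu_i^4\le K\ell^2$. We also use $\|\sum_iw_ib_i\|^2\le\sum_i|w_i|^2$. Since $\mathbb E(z-Z_i)^2=1+z^2$, Taylor's formula gives
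$$\begin{gathered}
|\xi_i(z,s)|\le(1+z^2)|s|,\qquad|\xi_i(z,s)+\mathrm is(1+z^2)|\le K(1+|z|^3)s^2,\\
|\eta_i(z,s,u)|\le K(1+|z|^3)|su|.
\end{gathered} \tag{20}$$

By (18) and $\mathbb E\tau_i^2=2$, the function $\bar\xi_i(s)+2\mathrm is$ is odd, its derivative is at most $Ks^2$ in modulus, and its second derivative is bounded by $K$. Lemma A.1(d) therefore gives
$$\mathbb E|\Xi_1|^2\le K\sum_iv_i^2\,\mathbb Es_i^4+K\ell^2\le K\ell^2 .$$

By (18) and (20), $\bar\eta_i(s,u)$ is odd in $u$ and $|\partial_u^2\bar\eta_i(s,u)|\le K|s|$. Moreover, $\mathbb E[(Z_i^2-Z_i^{*2})\tau_i]=2\kappa_i$, so (20) gives $|\partial_u\bar\eta_i(s,0)+2\kappa_is|\le Ks^2$. Thus
$$|\partial_u\bar\eta_i(s,u)+2\kappa_is|\le K(s^2+|su|).$$
Condition on $t_1$, and apply Lemma A.1(d) to $t_2$ with $g_i=v_i\bar\eta_i(s_i,\cdot)$ for $i\in S$ and $g_i=0$ otherwise. Since $\sum_{i\in S}\kappa_iv_is_ib_i=A_St_1$, we obtain
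$$\mathbb E|\Xi_2|^2\le K\,\mathbb E\|A_St_1\|^2+K\sum_iv_i^2\,\mathbb E\big[s_i^4+s_i^2u_i^2+\ell^2s_i^2\big]\le K(q+\ell^2).$$
The last inequality uses Lemma A.1(c) for each row of $A_S$, together with (12).

Given $t_1$ and $t_2$, the summands of $\Xi_3$ are independent and centered. By (20) and the bound on sixth moments,
$$\mathbb E|\Xi_3|^2\le K\sum_iv_i^2\,\mathbb E[s_i^2u_i^2]\le K\ell^2 .$$

Define $\gamma_S\in\mathbb R^p$ by $\gamma_S^\top a=\mathbb E\Lambda_V(-2\mathrm i\,a^\top t_1)$ for all $a$. This expression is real because $t_1$ is odd. Combining (14), (15) and (19) with the three estimates and $q\le E$, we get
$$\big|\mathbb E[v_S^\top Z_S\,h(W)]-\gamma_S^\top a_S\big|\le K\sqrt{q+\ell^2}\,\|h(W)\|_2+K\ell^5. \tag{21}$$

*Step 5: The linear terms cancel.* Let $U_a$ act on the variable $\zeta_1$. By Lemma A.1(c),
$$\|U_a\varphi-\varphi\|_2\le K\|a\|,\qquad\big\|U_a\varphi-\varphi-(-\mathrm ia^\top t_1)[\varphi]\big\|_2\le K\|a\|^2 .$$
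By (10), $\Lambda_{V+a}(1)=\int h(V+Y)(U_a\varphi)^2$. Insert
$$(U_a\varphi)^2-\varphi^2=2\varphi\,(U_a\varphi-\varphi)+(U_a\varphi-\varphi)^2$$
and use (13). This gives
$$\big|\mathbb Eh(W+a)-\mathbb Eh(W)-\gamma_S^\top a\big|\le K\ell^{-1}\big(\|a\|^2+\ell^6\big).$$
The two expectations on the left do not depend on $S$. Taking all $a$ with $\|a\|=\ell^3$, we find that $\|\gamma_S-\gamma_{S'}\|\le K\ell^2$ for any two groups $S,S'$.

The three vectors $a_S$ have norm at most one, and their sum is $B^\top v=0$. Hence $|\sum_S\gamma_S^\top a_S|\le K\ell^2$. Summing (21) over the groups proves (11).

*Step 6: Conclusion.* Write $F(W)=\mathbb E[v^\top Z\mid W]$ and take $h=F\,\mathbf 1\{|F|\le1/\ell\}$. The left side of (11) then equals $\|h(W)\|_2^2$, so that $\|h(W)\|_2^2\le K(q+\ell^2)$. By Jensen's inequality, $\mathbb EF(W)^4\le\mathbb E(v^\top Z)^4\le E$. By (2),
$$\Delta\le\|h(W)\|_2^2+\ell^2\,\mathbb EF(W)^4\le K(q+\ell^2).\qquad\square$$

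### A.3. Proof of the lower bounds in Theorem 3.1

By (2) and the Cauchy–Schwarz inequality, every square integrable function $H$ of $W$ satisfies
$$\operatorname{Cov}(v^\top Z,H)^2\le\Delta\operatorname{Var}(H). \tag{22}$$
Take $H=Z^\top AZ$ with $A=P\operatorname{diag}(\kappa_iv_i)P$. The covariance is $\sum_i\kappa_iv_iA_{ii}=q=\|A\|_F^2$, and
$$\operatorname{Var}(H)=2\sum_{i\ne j}A_{ij}^2+\sum_iA_{ii}^2(\mathbb EZ_i^4-1)\le Eq .$$
This proves $\Delta\ge q/E$. For part (i) we distinguish two cases.

*Case 1: $\ell\le1/2$.* Let $w$ be a unit eigenvector for the largest eigenvalue of $P\circ P$. For independent uniform signs $\sigma_i$, put $w^\sigma=(\sigma_iw_i)_i$. The mean of $\|Pw^\sigma\|^2$ is $\sum_i\ell_iw_i^2\le1/2$. Fix signs with $\|Pw^\sigma\|^2\le1/2$, and let
$$v=(I_d-P)w^\sigma/\|(I_d-P)w^\sigma\| .$$
Then $B^\top v=0$ and $\sum_i\sigma_iv_iw_i=\|(I_d-P)w^\sigma\|\ge1/\sqrt2$.

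Let each $\sigma_iZ_i$ have the standardized version of the density $2(1-s)$ on $[0,1]$. That law has density at most $\sqrt2/3$, third moment $2\sqrt2/5$ and sixth moment $62/7$. So the sources belong to $\mathcal F_{d,6}(1,15)$. Since $P\circ P$ is positive semidefinite,
$$q\ge\frac8{25}\|P\circ P\|\Big(\sum_i\sigma_iv_iw_i\Big)^2\ge\frac4{25}\|P\circ P\|,$$
and $\Delta\ge q/15$.

*Case 2: $1/2<\ell<1$.* Suppose that $\ell=\ell_1$. Then $Pe_1=\ell e_1+\sqrt{\ell(1-\ell)}\,u$ for a unit vector $u$ orthogonal to $e_1$. Take
$$v=(I_d-P)e_1/\sqrt{1-\ell}=\sqrt{1-\ell}\,e_1-\sqrt\ell\,u .$$
Let $Z_1$ have the density $g_{n,1}$ of Section 5, with $n=\lceil(1-\ell)^{-1/2}\rceil$. Write $\phi$ for its characteristic function and put $\omega=\omega_n$. Let the other sources be standard Gaussian. The sources again belong to $\mathcal F_{d,6}(1,15)$.

With $\beta=\omega\sqrt{(1-\ell)/\ell}$, put
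$$H=\sin\big(\omega(PZ)_1/\ell\big)=\sin(\omega Z_1+\beta u^\top Z).$$
The variable $u^\top Z$ is standard Gaussian and independent of $Z_1$, so
$$\mathbb E[v^\top Z\,H]=-\sqrt{1-\ell}\,\big(\phi'(\omega)+\omega\phi(\omega)\big)e^{-\beta^2/2}.$$
By (7) and $|\phi'|\le1$, we have $\phi'(\omega)+\omega\phi(\omega)\ge0.6\,\omega-1\ge\omega/4$. Also $3\le\omega\sqrt{1-\ell}\le12$, and hence $\beta^2\le288$. Now (22) gives $\Delta\ge\frac9{16}e^{-288}$. Since $\|P\circ P\|\le1$, this proves part (i). □

### A.4. Proof of Theorem 3.2

(i) Put $N=me^{-k/D^2}$. Since $N\le m$ and $k\le\sqrt m$, the number $\sqrt{m/k}\,N^{-1/4}$ is at least one. Let $n$ be its ceiling, and give the sources the density $g_{n,D}$. By (7),
$$3N^{-1/4}\le\omega_n\sqrt{k/m}\le12N^{-1/4},\qquad\phi(\omega_n)^k\ge\sqrt{N/m}.$$
Inserting this in (6) gives $\sqrt{\mathcal R_N/\mathcal R_L}\le13N^{-1/4}$, which is the stated bound. For $k=\lfloor\gamma D^2\log m\rfloor$ we have $N\ge m^{1-\gamma}$ and $\ell=(m-1)/(mk)$. The three limits follow.

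(ii) Let $\tilde g_n$ be the density of $(X+X^*)/\sqrt2$, where $X$ and $X^*$ are independent with density $g_{n,1}$. It is symmetric, bounded by $\sqrt{2/3}$ and supported in $[-\sqrt6,\sqrt6]$. Its variance is one and its fourth moment is at most $3$. Its characteristic function is nonnegative everywhere, and by (7) it is at least $e^{-1}$ at $\sqrt2\,\omega_n$.

For $j\ge1$, choose an integer $k_j\ge j$ and put
$$n_j=\lceil e^{3jk_j}\rceil,\qquad m_j=n_j^3 .$$
Take $k_j$ so large that $a_{m_j-1}\ge12j$. Let all sources have the density $f=\sum_{j\ge1}2^{-j}\tilde g_{n_j}$, which inherits the symmetry, the variance and the bounds just listed.

At $\omega=\sqrt2\,\omega_{n_j}\in[3n_j,9n_j]$, the characteristic function of $f$ is at least $2^{-j}e^{-1}\ge e^{-2j}$. For the layout with $m_j$ blocks of size $k_j$, (6) gives
$$\sqrt{\mathcal R_N/\mathcal R_L}\le9\sqrt{k_j/n_j}+e^{-jk_j}\to0 .$$
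Finally, $\ell\le1/k_j\to0$, and
$$\ell\log(2p)\le\frac{\log16+9jk_j}{k_j}\le12j\le a_p.\qquad\square$$
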